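# A Computational Threshold for Robust Identification with Few Violated Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bai's robust identification method discards $k$ of $n$ observations so as to minimize the largest remaining residual, at a cost of $O(nk^{m+2})$ for $m$ parameters. We ask how many outliers it takes to make this problem hard when the data follow the stochastic model behind the method. Let $m$ be fixed, the regressors bounded and persistently exciting, the parameter of norm at most $n$, and $k$ at most a small constant times $n$. If $q\le k$ outliers, chosen without seeing the noise, are added to white uniform noise, the exact optimum can be found with probability tending to one in time $n(H\log n)^{O(m)}$, where $H=1+kq^2/n^2$. When $k$ and $q$ are powers of $n$ with exponents below one and $H$ grows, the power of $H$ must be linear in $m$ for some regressors, assuming the randomized exponential time hypothesis. For $q=k$ the threshold is therefore $n^{2/3}$. The threshold disappears if the noise comes from an FIR filter with at least two nonzero taps, driven by innovations with a positive Lipschitz density on a compact interval: then $H=1$. For $q$ outliers that overwrite the measurements, the upper bound holds with $H=1+q$.

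**Key words:** Global optimization, System identification, Outliers, Average-case complexity

## 1. Introduction

A few wrong measurements can ruin a minimax fit. One remedy is to discard the $k$ observations whose removal makes the largest residual as small as possible. In statistics this is the least quantile of squares estimate [13]. Bai [1] proposed it for identifying a system with $m$ parameters and an offset, in bounded noise coloured by an unknown FIR filter. Using the algorithm of [2], which builds on Matoušek [12], he computes it in time
$$\min\{O(nk^{m+2}),\ O(n(m+2)^{k+1})\}.$$
Chan [5] gave faster algorithms for linear programs with violations in two and three variables. For $p$ regression coefficients, Erickson, Har-Peled and Mount [8] obtained time $O(n^p\log n)$ and a nearly matching conditional lower bound. Chin, Cai and Neumann [7] proved that the closely related consensus problem is W[1]-hard in the dimension. Mixed integer methods [4] solve instances of moderate size in practice.

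All these complexity bounds concern the worst case. In [1], the stochastic model is used to study convergence and plays no part in the running time. Yet in that model even an outlier carries noise, which limits how precisely it can be placed. It is natural to ask how many outliers are needed to hide a hard problem in the data.

In this paper we answer that question. The standing assumptions are fixed $m$, bounded persistently exciting regressors, a parameter of norm at most $n$, and $k\le c_0n$ for a small constant $c_0$. The noise is either white and uniform, or coloured with innovations that have a positive Lipschitz density on a compact interval. Theorem 5.1 shows that a simple search returns the exact global optimum, with probability tending to one, in time
$$n\,(H\log n)^{O(m)}.$$
For $q\le k$ outliers, $H$ is as follows.

| Outliers | Noise | $H$ |
|---|---|---|
| added, chosen without seeing the noise | white uniform | $1+kq^2/n^2$ |
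| added, chosen without seeing the noise | coloured | $1$ |
| overwriting, chosen arbitrarily | either | $1+q$ |

Theorem 6.1 gives a converse under the randomized exponential time hypothesis, for large $m$ and suitably chosen regressors. A factor $H^{\Omega(m)}$ is necessary in the first row when $k=\lfloor n^\gamma\rfloor$ and $q=\lfloor n^\beta\rfloor$, with $\beta\le\gamma<1$ and $\gamma+2\beta>2$. It is necessary in the third row when $q=k=\lfloor n^\gamma\rfloor$, $0<\gamma<1$, and the innovations are uniform.

Thus, in white uniform noise, $k$ added outliers leave the problem nearly linear up to $k=n^{2/3}$ and can make it hard at any larger power of $n$ below one. In coloured noise it stays nearly linear up to $k=c_0n$. We know of no published bound of either kind for this model.

Several ideas come from earlier work. Arbitrary data plus random noise is the setting of smoothed analysis [14], where bounds on near-optimal solutions are a standard tool [3]. The balance between a quadratic mean and square-root fluctuations is that of cube root asymptotics [11]. Grill, Valko and Munos [9] optimize a one-dimensional Brownian path by counting near-optimal grid points at each scale. Lemma 5.5 is our counterpart of their count, for several dimensions and dependent noise. The encoding of cliques in Section 6 is adapted from [7]. What we add there is a way to make the encoding survive the noise.

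Section 2 explains the threshold with an example, and Section 3 describes the system. The algorithm is given in Section 4 and its exactness is proved in Section 5. Section 6 contains the lower bounds, and Section 7 some remarks.

## 2. A motivating example and problem statement

Consider $y_i=\theta_0+v_i+b_i$, where the $v_i$ are independent and uniform on $[-1,1]$, and the deterministic offsets $b_i$ vanish except at $q$ indices. Try the estimate $\theta_0+u$ with the residual bound $1-t$, where $0<t<1/10$. An observation with offset $b$ violates this bound with probability
$$p_b(u)=S(t+b-u)+S(t-b+u),\qquad S(h)=\tfrac12\min\{h_+,2\}. \tag{2.1}$$
In particular $p_0(u)\ge t$, with equality for $|u|\le t$. A budget of $k$ violations corresponds to $t\approx k/n$. So, without outliers, the expected number of violations is constant on an interval of length about $k/n$.

Outliers can shape this flat region. Let $0<z,\omega\le t/2$ and $|u|\le 3t/2$. From (2.1),
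$$p_{z-t}(u)=t+\tfrac12(u-z)_+,\qquad p_{z\pm\omega+2-t}(u)=1-\tfrac12(u-z\mp\omega)_+ .$$
With the tent function $\Delta_z(u)=(1-|u-z|/\omega)_+$, this gives
$$2p_{z-t}(u)+p_{z-\omega+2-t}(u)+p_{z+\omega+2-t}(u)=2+2t-\frac{\omega}{2}\Delta_z(u). \tag{2.2}$$
Four outliers thus make a dent at a chosen place, and $q$ outliers can make dents of depth up to order $qk/n$. The actual number of violations fluctuates by about $\sqrt k$. This suggests that the dents matter when $kq^2\gg n^2$.

The corners in (2.2) come from the jumps of the uniform density. A second filter tap removes these jumps, so coloured noise should behave differently. Our problem is to turn both suggestions into bounds on the time needed to find the exact optimum.

## 3. System description

We use the augmented system of [1], in which the offset is one of $d=m+1\ge2$ unknowns:
$$y_i^\circ=\phi_i^T\theta_0+v_i+b_i,\qquad v_i=\sum_{j=0}^{N-1}\alpha_j\eta_{i-j},\qquad i=1,\dots,n. \tag{3.1}$$

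**ASSUMPTION 3.1.**

- *We have $\|\theta_0\|\le n$. The regressors are deterministic, $\|\phi_i\|\le R$, and for some $a>0$ and some integer $l$, on every window of $l$ consecutive indices,*
$$\frac1l\sum_{i=i_0+1}^{i_0+l}\phi_i\phi_i^T\ge a^2I . \tag{3.2}$$
- *The $\eta_i$ are independent, with a common density that is positive and Lipschitz on $[-1,1]$ and zero elsewhere. The filter satisfies $\alpha_0\alpha_{N-1}\ne0$ and $\sum|\alpha_j|=1$. Let $s$ be the number of nonzero taps. If $s=1$, the density is uniform.*
- *The vector $b$ is deterministic and has $q_1$ nonzero entries, the* added outliers. *The data $y$ are obtained from $y^\circ$ by changing at most $q_2$ entries, the* overwriting outliers, *which may depend on the noise in any way. We have $q_1+q_2\le k\le c_0n$.*

The two normalizations amount to choosing the units and absorbing the centre of the noise into the offset. The noise in the numerical example of [1] has $s=3$.

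Throughout, $c$ and $C$ denote positive constants that depend only on $d,R,a,l$, the filter and the density. Unnumbered constants may change from line to line. The constant $c_0$ is chosen last, small enough in terms of the same quantities, and $n$ is sufficiently large.

Let $Q(\theta)$ be the $(k+1)$th largest of the numbers $|y_i-\phi_i^T\theta|$. Problem (3.8) of [1] is to find a minimizer and the value of
$$Q^*=\min_{\theta\in\mathbb R^d}Q(\theta). \tag{3.3}$$
The function $Q$ is $R$-Lipschitz. Finally, define
$$H=\begin{cases}1+q_2+kq_1^2/n^2,& s=1,\\ 1+q_2,& s\ge2,\end{cases}\qquad L=\log n,\qquad \Lambda=HL .$$

## 4. Algorithm and complexity analysis

Problem (3.3) is a minimum of linear programs, one for each choice of $n-k$ observations. Every such choice contains $l$ consecutive indices, so its regressors span $\mathbb R^d$. Hence (3.3) has a solution $(\hat\theta,Q^*)$ that is a *vertex*, that is, the unique solution of $d+1$ equations
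$$\pm(y_i-\phi_i^T\theta)=\epsilon . \tag{4.1}$$
We fix such a solution. The algorithm looks for its equations near the best points of successively finer grids.

### 4.1. Algorithm for solving the optimization problem (3.3)

Choose an integer $B$ with $L^d\le B\le n^{d+1}$, and put $T=\lceil B^{1/(d+1)}\rceil$.

*Step 1.* Let $r$ be the power of two in $[n,2n)$, and let $\mathcal P=\{0\}$.

*Step 2.* Evaluate $Q$ at all points of $r\mathbb Z^d$ within distance $rL$ of $\mathcal P$. Replace $\mathcal P$ by the $B$ points with the smallest values, or by all of them if there are fewer.

*Step 3.* For each $g\in\mathcal P$, take the $T$ indices for which $|y_i-\phi_i^Tg|$ is closest to $Q(g)$. Form every system of $d+1$ equations (4.1) from these indices. Whenever a system has a unique solution $(\theta,\epsilon)$, evaluate $Q(\theta)$.

*Step 4.* Halve $r$. If $r\ge1/n$, return to Step 2. Otherwise output the best point evaluated.

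The algorithm does not use the filter, the density or the excitation constants.

**THEOREM 4.1.** *For fixed $d$, the algorithm takes $O(nB^2\log n)$ arithmetic operations and comparisons. If $T\ge n$, it solves (3.3).*

*Proof.* There are $O(\log n)$ values of $r$. For each, Step 2 evaluates $Q$ at most $B(2L+1)^d=O(B^2)$ times, and Step 3 at most $B(2T)^{d+1}=O(B^2)$ times. An evaluation costs $O(n)$ by linear-time selection. If $T\ge n$, Step 3 examines every vertex. ∎

## 5. Exactness results

We say that an event holds *with overwhelming probability* if it fails with probability at most $Cn^{-d-2}$. Define $S_\pm(h)=\mathrm{Prob}\{\pm v_i>1-h\}$ and $f_\pm=S_\pm'$. These functions vanish for $h<0$, and $S_+(h)+S_-(2-h)=1$.

**LEMMA 5.1.** *The densities $f_\pm$ are bounded, and they are Lipschitz on $\mathbb R$ if $s\ge2$. For almost all $h>0$,*
$$S_\pm(h)\le Ch^s,\qquad f_\pm(h)\le Ch^{s-1},\qquad |f_\pm'(h)|\le Ch^{s-2}\quad(s\ge2).$$
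*Moreover, $S_\pm(h)\ge ch^s$ on $[0,3]$. For some $h_1>0$, almost everywhere on $(0,h_1]$,*
$$f_\pm(h)\ge ch^{s-1},\qquad f_\pm'(h)\ge ch^{s-2}\quad(s\ge2).$$

*Proof.* The variable $1\mp v_i$ is a sum of $s$ independent nonnegative variables. Their densities $\psi_j$ are positive and Lipschitz on intervals starting at $0$. For small $h>0$,
$$f_\pm(h)=h^{s-1}\int\prod_j\psi_j(h\xi_j)\,d\xi ,$$
where the integral is over the simplex $\xi_j\ge0$, $\sum\xi_j=1$. This integral is Lipschitz in $h$ and bounded away from zero, which gives all the bounds near $0$. The convolution of a bounded function with a function of bounded variation is Lipschitz. The remaining bounds follow. ∎

**LEMMA 5.2.** *Let $\xi$ range over a bounded set of fixed dimension. Let each $A_i(\xi)\subset\mathbb R$ be a Boolean combination of at most four half-lines, whose endpoints are affine in $\xi$ with bounded slopes. Put $P_i=\mathrm{Prob}\{v_i\in A_i(\xi)\}$ and $\mathcal V=\sum_i\min\{P_i,1-P_i\}$. With overwhelming probability, for all $\xi$,*
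$$\Big|\sum_i\big(\mathbf 1\{v_i\in A_i(\xi)\}-P_i\big)\Big|\le C\big(\sqrt{\mathcal VL}+L\big).$$

*Proof.* The $v_i$ with indices in one residue class modulo $N$ are independent. Bernstein's inequality in each class and a union bound prove the claim on a net of mesh $n^{-2}$. They also show that, at every net point, at most $CL$ of the $v_i$ lie within $Cn^{-2}$ of an endpoint of their set. Moving $\xi$ to the nearest net point changes only these indicators. It changes $\sum P_i$ and $\mathcal V$ by $O(1/n)$. ∎

Until Theorem 5.1 we assume $\Lambda\le n^{3/7}$. Write $x=\theta-\theta_0$ and $u_i=\phi_i^Tx$, and define
$$F(x,t)=\#\{i:|y_i-\phi_i^T\theta|>1-t\},\qquad D(x)=1-Q(\theta).$$
Then $F$ is nondecreasing in $t$, and $F(x,t)\le k$ exactly when $t\le D(x)$. Put $\hat x=\hat\theta-\theta_0$ and $t^*=D(\hat x)$. Since there are at most $k$ outliers, $t^*\ge D(0)\ge0$.

Let $F^\circ$ be the same count for the data $y^\circ$, so that $|F-F^\circ|\le q_2\le\Lambda$. For $t<1$, its expectation is $\mu=\sum_ip_i$, where
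$$p_i(x,t)=S_+(t+b_i-u_i)+S_-(t-b_i+u_i). \tag{5.1}$$
Call $i$ *good* if $b_i=0$. For an added outlier, put $\tau_i=(2-|b_i|)_+$. If $b_i>0$, then
$$1-p_i=S_-(2-b_i-t+u_i)-S_-(t-b_i+u_i), \tag{5.2}$$
and both arguments are at most $\tau_i+|t|+|u_i|$. The case $b_i<0$ is symmetric.

The scales of the problem are
$$\kappa_0=k-q_1+\sum_{b_i\ne0}\tau_i^s,\qquad \kappa=\max\{\kappa_0,\Lambda^2\},\qquad \delta=(\kappa/n)^{1/s},\qquad \lambda=n\delta^{s-1}.$$
Since $\kappa_0\le2^sk$, the number $\delta$ is as small as we wish. We also have $\sum_{b_i\ne0}(\tau_i+\delta)^s\le C\kappa$. Hölder's inequality therefore gives
$$\sum_{b_i\ne0}(\tau_i+\delta)^j\le C(k/n)^{1-j/s}\,n\delta^j,\qquad 0\le j\le s. \tag{5.3}$$

**LEMMA 5.3.** *With overwhelming probability,*
$$D(x)\le C_1\delta-c_1\|x\|\quad\text{for all }x\in\mathbb R^d, \tag{5.4}$$
*and, if $\kappa>\Lambda^2$, then $t^*\ge c_2\delta$.*

*Proof.* Put $\rho=\|x\|$, $t=C_1\delta-a\rho/2$ and $h=t+a\rho$. We show that $F(x,t)>k$, which gives (5.4) with $c_1=a/2$.

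By (3.2), at least $n/(2l)$ good indices have $|u_i|\ge a\rho$. If $\rho>4/a$, then $h>2$ and all of them are violated in $y^\circ$, so $F\ge n/(2l)-q_2>k$.

Now let $\rho\le4/a$. Then $h\le3$, and $|t|+|u_i|\le Ch$ for every $i$. Each of the indices just found is violated with probability at least $ch^s$. By (5.2), the expected number of satisfied added outliers is at most $C(\kappa+kh^s)$. Since $nh^s\ge C_1^s\kappa\ge\Lambda^2$, Lemma 5.2 gives, simultaneously for all these $x$,
$$F(x,t)-k\ge cnh^s-C(\kappa+kh^s)-(k-q_1)-q_2 .$$
Both $k-q_1$ and $q_2$ are at most $\kappa$. The right side is thus positive if $C_1$ is large and $c_0$ is small.

For the second claim we have $\kappa=\kappa_0$. Take $x=0$ and $t=c_2\delta$. By (5.2), an added outlier has $c\tau_i^s-Ct^s\le1-p_i\le C\tau_i^s$. A good index has $p_i\le Ct^s$. Hence, for small $c_2$,
$$k-\mu(0,t)\ge k-q_1+c\sum\tau_i^s-Cnt^s\ge c\kappa .$$
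Lemma 5.2 applies with $\mathcal V\le C\kappa$, so $|F-\mu|\le C\sqrt{\kappa L}+q_2=o(\kappa)$. Therefore $F(0,t)\le k$. ∎

Put $C_2=2C_1(1+1/c_1)$, let $X$ be the ball $\|x\|\le C_2\delta$, and let $Z=X\times[-C_2\delta,C_2\delta]$. By (5.4), every point with $D(x)\ge0$ lies in $X/2$, and $t^*\le C_2\delta/2$.

**LEMMA 5.4.** *With overwhelming probability, both $F$ and $F^\circ$ satisfy the following on $Z$:*
$$|F(z)-F(z')-\mu(z)+\mu(z')|\le C\big(\sqrt{\lambda\Lambda\|z-z'\|}+\Lambda\big), \tag{5.5}$$
$$F(x,t')-F(x,t)\le C\lambda(t'-t)+C\Lambda\qquad(t\le t'), \tag{5.6}$$
$$F(x,t')-F(x,t)\ge c\lambda(t'-t)-C\Lambda\qquad(c_2\delta/2\le t\le t'). \tag{5.7}$$
*For fixed $t\in[c_2\delta/2,C_2\delta]$, the function $\mu(\cdot,t)$ on $X$ has the following form.*

1. *If $s\ge2$, its gradient is Lipschitz, and its second derivative along any line at unit speed lies almost everywhere in $[c\lambda/\delta,C\lambda/\delta]$.*
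2. *If $s=1$, it is the sum of a $Cq_1$-Lipschitz function and a convex function that attains its minimum throughout the ball $\|x\|\le t/R$.*

*Proof.* On $Z$, the densities of the terms in (5.1) are at most $C\delta^{s-1}$ for a good index. For an added outlier they are at most $C(\tau_i+\delta)^{s-1}$, by (5.2). These bounds sum to at most $C\lambda$, by (5.3). So the expected number of indices whose status differs at $z$ and $z'$ is at most $C\lambda\|z-z'\|$. Apply Lemma 5.2 to the changes in each direction, and use $|F-F^\circ|\le\Lambda$. This proves (5.5).

We have $\partial_t\mu\le C\lambda$. For $t\ge c_2\delta/2$ we also have $\partial_t\mu\ge c\lambda$, since a good index contributes at least $f_\pm(t+|u_i|)\ge c\delta^{s-1}$ for one choice of sign. Together with (5.5) and the inequality of arithmetic and geometric means, this proves (5.6) and (5.7).

Let $s\ge2$ and let $e$ be a unit vector. A good index contributes
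$$\big(f_+'(t-u_i)+f_-'(t+u_i)\big)(\phi_i^Te)^2$$
to the second derivative. Both terms in the first factor are nonnegative, and one is evaluated at $t+|u_i|$. This factor therefore lies between $c\delta^{s-2}$ and $C\delta^{s-2}$. The sum of $(\phi_i^Te)^2$ over good indices is at least $a^2(n-l)-R^2k\ge a^2n/2$. By (5.2) and (5.3), the added outliers contribute at most $C(k/n)^{2/s}n\delta^{s-2}$ in absolute value. Part 1 follows for small $c_0$.

If $s=1$, a good index contributes $\max\{t,(t+|u_i|)/2\}$ to $\mu$, and an added outlier contributes an $R$-Lipschitz function. This is part 2. ∎

We follow the algorithm through the values $r\ge\Lambda/\lambda$, which we call *levels*. A level is *coarse* if $r\ge\delta/\Lambda^3$ and *fine* otherwise. A *grid point* is a point $g$ with $\theta_0+g\in r\mathbb Z^d$. At a fine level, put
$$J=\sqrt{\lambda\Lambda r},\qquad\text{so that}\quad \Lambda\le J\le\lambda r .$$

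The key lemma says that few grid points are nearly optimal. The idea is that a small random change of the noise moves the optimum close to any nearly optimal point, while hardly changing the law of the data. Only few points can be close to the optimum at once.

**LEMMA 5.5.** *Fix a fine level and a constant $C_3$. Let $F_{\min}(t)=\min_{x\in X}F^\circ(x,t)$. Consider the pairs $(g,t)$ in which $g\in X$ is a grid point and $t\in[c_2\delta/2,C_2\delta]$ is a multiple of $J/\lambda$. The expected number of pairs for which the event*
$$E_1(g,t)=\{F^\circ(g,t)\le k+C_3J,\quad F_{\min}(t)\ge k-C_3J\}$$
*occurs is at most $C\Lambda^{2d}$, where $C$ also depends on $C_3$.*

*Proof.* We first extract independent observations. Divide the indices into blocks of length $l+4N$, and keep the complete blocks that contain no added outlier. There are at least $cn$ of them. In each, choose a *centre* $i$ independently and uniformly from the middle $l$ positions. Call it *quiet* if
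$$|\eta_j|\le\tfrac12\qquad\text{for } j\in[i-2N+2,\,i-N]\cup[i+1,\,i+N-1].$$
Let $\mathcal I$ be the set of quiet centres. Condition on the centres and on all innovations outside the windows $[i-N+1,i]$, $i\in\mathcal I$. The $v_i$, $i\in\mathcal I$, are then independent and have their original law.

Any other $v_{i'}$ affected by such a window contains one of the small innovations, with coefficient $\alpha_0$ or $\alpha_{N-1}$. Hence
$$|v_{i'}|\le1-\tfrac12\min\{|\alpha_0|,|\alpha_{N-1}|\},$$
and this observation is never violated on $Z$. So on $Z$, the count $F^\circ$ is a fixed function plus the number of violations in $\mathcal I$.

Let $\mathcal E$ be a fixed $a/(2R)$-net of the unit sphere. For each $e\in\mathcal E$, every kept block independently has probability at least $c$ of giving a quiet centre with $|\phi_i^Te|\ge a$. Except with probability $Ce^{-cn}$, there are at least $cn$ such centres for every $e\in\mathcal E$. We work under a conditioning with this property.

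Next we perturb the noise. Fix $(g,t)$, let $M$ be a large constant, and put
$$J_1=MJ,\qquad w=J_1^2L/\lambda\le M^2\Lambda^2r=o(\delta),\qquad p=1/(J_1L).$$
For $i\in\mathcal I$, choose a sign $\sigma_i$ with $\sigma_i\phi_i^Tg\le0$, and define
$$\zeta_i=1-\sigma_iv_i,\qquad h_i(x)=t-\sigma_i\phi_i^Tx .$$
Then $h_i(g)\in[c\delta,C\delta]$. If $\zeta_i\le C\delta$, observation $i$ is violated at $x\in X$ exactly when $\zeta_i<h_i(x)$. By Lemma 5.1, each of the intervals
$$O_i=(h_i(g)-w,\ h_i(g)),\qquad I_i=(h_i(g),\ h_i(g)+w)$$
contains $\zeta_i$ with probability between $c\lambda w/n$ and $C\lambda w/n$.

Whenever $\zeta_i\in O_i$, replace it with probability $p$ by an independent sample from its law conditioned on $I_i$. Each index is moved independently, with probability of order $J_1/n$. Let $n'$ be the number moved. Since $J_1\ge ML$, Chernoff's bound shows that for large $M$ the following hold with overwhelming probability: $n'\le CJ_1$, and for every $e\in\mathcal E$ at least $cJ_1$ moved indices have $|\phi_i^Te|\ge a$. The constants here do not depend on $M$.

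The perturbation lowers $F^\circ(g,t)$ by exactly $n'$, and it lowers every $F^\circ(x,t)$ by at most $n'$. If $\|x-g\|\ge2w/a$, then at least $cJ_1$ moved indices have $|h_i(x)-h_i(g)|\ge w$. Their status at $x$ does not change, so $F^\circ(x,t)$ falls by at most $n'-cJ_1$. Choose $M$ with $cM>2C_3$. Then, if the original data satisfy $E_1(g,t)$, the perturbed data satisfy the following event $E_2(g,t)$, apart from the exceptional probability above:

> every minimizer of $F^\circ(\cdot,t)$ on $X$ is within $2w/a$ of $g$, and $|F_{\min}(t)-k|\le CJ_1$.

We now compare the two laws. The density of the perturbed law with respect to the original one is $Y=\prod_{i\in\mathcal I}Y_i$. The factors are independent, have mean one and satisfy $|Y_i-1|\le Cp$. Each differs from one with probability at most $C\lambda w/n$. Since $Lp\le1$, Taylor's formula gives
$$\mathbb EY^L\le\exp(CL^2p^2\lambda w)=e^{CL}.$$
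By Hölder's inequality, an event of original probability $P$ has perturbed probability at most
$$CP^{1-1/L}\le Ce^{d+2}\big(P+n^{-d-2}\big).$$
Removing the conditioning, we obtain
$$\mathrm{Prob}\,E_1(g,t)\le C\,\mathrm{Prob}\,E_2(g,t)+Cn^{-d-2}. \tag{5.8}$$

It remains to sum over the pairs. For each $t$, the event $E_2(g,t)$ can hold for at most $C(w/r)^d\le C\Lambda^{2d}$ grid points. When (5.7) holds for $F^\circ$, it also holds for $F_{\min}$. Then only $O(1)$ multiples of $J/\lambda$ satisfy $|F_{\min}(t)-k|\le CJ_1$. The total number of pairs is at most $C(\delta/r)^d\lambda\delta/J\le Cn^{d+1}$, so all exceptional probabilities together contribute $O(1/n)$. Summing (5.8) proves the lemma. ∎

**LEMMA 5.6.** *Suppose that the conclusions of Lemmas 5.3 and 5.4 hold. At every level $r$ there is a grid point $g_r$ with $\|g_r-\hat x\|\le Cr$ such that*
$$\#\{\text{grid points } g: D(g)\ge D(g_r)\}\le C\Lambda^{3d}+n_r .$$
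*Here $n_r=0$ at coarse levels. At fine levels, $n_r$ is the number of pairs counted in Lemma 5.5, for a suitable $C_3$.*

*Proof.* At a coarse level, take the grid point nearest to $\hat x$. Then $D(g_r)\ge-Cr$. By (5.4), every point to be counted has norm at most $C(\delta+r)$. There are at most $C\Lambda^{3d}$ such grid points.

Now let $r$ be fine. Then $\kappa=\lambda\delta>\Lambda^4$, so $t^*\ge c_2\delta$. Since $F(x,t)>k$ whenever $t>t^*$, (5.6) gives
$$F(\hat x,t^*)\le k,\qquad F(x,t^*)\ge k-C\Lambda\quad(x\in X). \tag{5.9}$$
Put $K=\lambda r^2/\delta$ if $s\ge2$, and $K=0$ if $s=1$. We first find $g_r$, within $Cr$ of $\hat x$, such that
$$F(g_r,t^*)\le k+C(J+K). \tag{5.10}$$

If $s\ge2$, take the nearest grid point. Part 1 of Lemma 5.4 and (5.5) give
$$F(g_r,t^*)+F(2\hat x-g_r,t^*)-2F(\hat x,t^*)\le C(J+K).$$
Now (5.10) follows from (5.9).

If $s=1$, put $\omega=R\sqrt d\,r/t^*=o(1)$, and take the grid point nearest to $(1-\omega)\hat x$. It has the form $(1-\omega)\hat x+\omega x'$ with $\|x'\|\le t^*/R$, and it lies within $Cr$ of $\hat x$. Part 2 of Lemma 5.4 gives
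$$\mu(g_r,t^*)-\mu(\hat x,t^*)\le Cq_1r .$$
Here $\lambda=n$ and $r\le\delta\le2k/n$, so
$$(q_1r)^2\le 2nr\,\frac{kq_1^2}{n^2}\le2J^2 .$$
This is where the term $kq_1^2/n^2$ in $H$ is needed. Now (5.10) follows from (5.5) and (5.9).

We have $(J+K)/\lambda\le2r=o(\delta)$. So (5.7) and (5.10) give $D(g_r)\ge t^*-C(J+K)/\lambda>0$. Every grid point $g$ with $D(g)\ge D(g_r)$ therefore lies in $X$, and by (5.6) it satisfies
$$F(g,t^*)\le k+C(J+K). \tag{5.11}$$

Suppose first that $K>J$, so that $s\ge2$. Put $\rho=\|g-\hat x\|$. Apply (5.9) at the midpoint of $g$ and $\hat x$, and use strong convexity of $\mu$ together with (5.5) and (5.11). This gives
$$c\lambda\rho^2/\delta\le CK+C\sqrt{\lambda\Lambda\rho}.$$
Thus $(\rho/r)^2\le C(1+\sqrt{\rho/r})$, so $\rho\le Cr$ and there are only $O(1)$ such points.

Suppose instead that $K\le J$. Round $t^*$ down to a multiple $t$ of $J/\lambda$. By (5.6), (5.9), (5.11) and $|F-F^\circ|\le J$, the event $E_1(g,t)$ holds for a suitable constant $C_3$. There are therefore at most $n_r$ such points. ∎

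We can now prove the main upper bound.

**THEOREM 5.1.** *Under Assumption 3.1, for sufficiently large $n$, the algorithm returns a global minimizer of (3.3) with probability at least*
$$1-C(H\log n)^{3d+1}/B .$$
*In particular, with $B=\min\{\lceil\Lambda^{3d+2}\rceil,n^{d+1}\}$, it takes $O\big(n(H\log n)^{6m+11}\big)$ operations and fails with probability $O(1/\log n)$.*

*Proof.* We may assume that $B\ge\Lambda^{3d+1}$ and, by Theorem 4.1, that $T<n$. Since $d\ge2$, we have $T\ge\Lambda^{7/3}$. Hence $\Lambda<n^{3/7}$ and the preceding lemmas apply.

There are $O(L)$ levels. By Lemmas 5.3–5.6 and Markov's inequality, except with probability
$$CL\Lambda^{3d}/B+Cn^{-d-2}\le C\Lambda^{3d+1}/B,$$
the conclusions of Lemmas 5.3 and 5.4 hold and the count in Lemma 5.6 is at most $B$ at every level.

On this event, Step 2 keeps $\theta_0+g_r$ whenever it examines it. It examines it at the first level, because $\|\theta_0+g_r\|\le Cr\le rL$. It examines it at each later level, because $\|g_r-g_{2r}\|\le Cr\le rL$. By induction, this point is kept at every level.

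Finally, $1/n\le\Lambda/\lambda\le\delta/\Lambda$, so the algorithm reaches a level with $\Lambda/\lambda\le r<2\Lambda/\lambda$. At $\theta_0+g_r$, each observation in the system (4.1) defining $\hat\theta$ has an absolute residual within $Cr$ of $Q(\theta_0+g_r)$. By (5.6), at most $C(\lambda r+\Lambda)\le C\Lambda\le T$ observations have this property. Step 3 therefore forms that system and evaluates $Q(\hat\theta)$.

The running time follows from Theorem 4.1. ∎

## 6. Lower bounds

The randomized exponential time hypothesis states that, for some $\epsilon>0$, no bounded-error algorithm solves 3-SAT with $j$ variables in time $O(2^{\epsilon j})$. We use the following standard consequence [6, 10]. There is a $c_*>0$ such that, for every sufficiently large fixed $m$, no bounded-error algorithm detects an $m$-clique in a graph with $V$ vertices in time $O(V^{c_*m})$. In this section, algorithms access their input through its binary digits, and constants may depend on $m$ and on the exponents below.

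**THEOREM 6.1.** *Let $k=\lfloor n^\gamma\rfloor$ with $0<\gamma<1$, and let the innovations be uniform. Consider either of the following cases.*

1. *The noise is white, $q_2=0$ and $q_1\le n^\beta$, where $\beta\le\gamma$ and $\chi=\gamma+2\beta-2>0$.*
2. *The filter is any fixed filter with rational coefficients, $q_1=0$ and $q_2\le k$. Put $\chi=\gamma$.*

*Assume the randomized exponential time hypothesis. For every sufficiently large $m$ there are constants $R,a,l$ with the following property. No algorithm running in time $O(n^{1+c_*\chi m/20})$ approximates $Q^*$ to within $n^{-2}$, with probability at least $3/4$, for all large $n$ and all systems of the given case that satisfy Assumption 3.1.*

In both cases the largest permitted value of $H$ is of order $n^\chi$. The excluded running time is thus $nH^{c_*m/20}$.

*Proof.* Given a graph on $\{1,\dots,V\}$, with $V$ large, take $n=\lceil V^{10/\chi}\rceil$ and $\theta_0=0$. Let the regressors repeat periodically through the vectors
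$$(\pm e_j,1)\quad(1\le j\le m),\qquad \Big(\frac{Ve_j+e_{j'}}{V+1},\,1\Big)\quad(1\le j<j'\le m),$$
where the $e_j$ are the coordinate vectors of $\mathbb R^m$. If $l$ is the period, Assumption 3.1 holds with $R=2$ and $a^2=2/l$. Put $U(x)=\max_i|\phi_i^Tx|$. At least $n/(2l)$ observations that are not outliers attain this maximum. If $U>3$, all of them violate any residual bound $\epsilon\le2$. So only the bounded set $U\le3$ needs attention.

*Encoding.* For a unit $\nu>0$ to be chosen, put $\omega=\nu/(2V+2)$. To each regressor $(e_j,1)$ attach the *codes* $\nu\pi$, $1\le\pi\le V$. To each regressor belonging to a pair $j<j'$, attach the codes
$$\nu\,\frac{V\pi+\pi'}{V+1}$$
for all ordered pairs $(\pi,\pi')$ of adjacent vertices. This gives $P=m+\binom m2$ families, with $W\le m^2V^2$ codes in all. Codes in one family are at least $2\omega$ apart.

If $\pi_1,\dots,\pi_m$ is a clique, then at $x=(\nu\pi_1,\dots,\nu\pi_m,0)$ the value $\phi^Tx$ equals a code in every family.

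Conversely, suppose that $\phi^Tx$ is within $\omega/2$ of a code in every family. The first $m$ families select vertices $\pi_1,\dots,\pi_m$. The regressor of the pair $j<j'$ is a convex combination of $(e_j,1)$ and $(e_{j'},1)$. Its value is therefore within $\omega/2$ of $\nu(V\pi_j+\pi_{j'})/(V+1)$. Distinct ordered pairs give numbers at least $2\omega$ apart, so this number must be a code. Hence the selected vertices form a clique.

We shall choose the outliers and a number $t$ so that the following holds, with some $G\ge cV\sqrt k$, for all $|t'-t|\le2n^{-2}$:
$$\begin{aligned}&\text{if there is a clique, then } \mathbb EF(x,t')\le k-G\text{ for some }x;\\ &\text{otherwise, } \mathbb EF(x,t')\ge k+G\text{ for all }x\text{ with }U(x)\le3.\end{aligned}\tag{6.1}$$

*Case 1.* Put $M=\lfloor n^\beta/(4W)\rfloor$, $q_1=4MW$ and $\nu=t/(2V)$. Define $t$ by the linear equation
$$(n-q_1/2)\,t+q_1/2-\frac{M\omega}{2}\Big(P-\frac14\Big)=k .$$
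Its solution lies in $[k/(2n),2k/n]$. For each code $z$, place $M$ copies of the four offsets in (2.2) at indices having the regressor of its family. There is room to do so, since $q_1=o(n)$.

Let $\Psi(x)$ be the sum of $\Delta_z(\phi^Tx)$ over all families and codes. By (2.2), for $U\le3t/2$,
$$\mathbb EF(x,t)\ge k+\frac{M\omega}{2}\Big(P-\frac14-\Psi(x)\Big),$$
with equality if $U\le t$. A clique gives a point with $U\le t/2$ and $\Psi=P$. If there is no clique, then $\Psi\le P-1/2$ everywhere.

Now let $3t/2\le U\le3$. Every good index has violation probability at least $t$. Those attaining the maximum $U$ have violation probability at least $t+U/6$. The violation probability of an outlier differs from its value at $x=0$ by at most $U$. Since $\Psi(0)=0$,
$$\mathbb EF(x,t)\ge\mathbb EF(0,t)+\frac{nU}{12l}-q_1U\ge k+\frac{M\omega}8 .$$
Replacing $t$ by $t'$ changes these expectations by $O(1/n)$. Thus (6.1) holds with
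$$G=\frac{M\omega}{9}\ge\frac{c\,n^\beta k}{nV^4}\ge cV\sqrt k .$$

*Case 2.* Put $M=\lfloor k/(2W)\rfloor$, $q_2=2MW$ and $\nu=1/(nV)$. Choose $t$ so that
$$(n-q_2)\,\mathrm{Prob}\{|v_1|>1-t\}=k-M\big(W-P+\tfrac12\big)+O(1).$$
The right side is of order $k$, and the probability is an explicit multiple of $t^s$ for small $t$. So $t$ is small and easily computed.

For each code $z$, overwrite $2M$ outputs having the regressor of its family. Give $M$ of them the value $z+\omega/4-(1-t)$ and the other $M$ the value $z-\omega/4+(1-t)$. Note that $2n^{-2}\le\omega/4$. At the bound $1-t'$, at least $M$ of these observations are violated unless $|\phi^Tx-z|\le\omega/2$. If $|\phi^Tx|\le1/n$, at most $M$ are violated, and none is violated when $\phi^Tx=z$.

The outliers therefore contribute at most $M(W-P)$ violations at a clique point. If there is no clique, they contribute at least $M(W-P+1)$ at every point.

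The density of $v_i$ is symmetric and log-concave. So the expected contribution of the other observations is smallest at $x=0$. At a clique point, where $U\le1/n$, it exceeds this minimum by $O(1)$. Hence (6.1) holds with $G=M/3\ge ck/V^2\ge cV\sqrt k$.

*Conclusion.* Apply Lemma 5.2 to the observations that have not been overwritten. With overwhelming probability,
$$|F-\mathbb EF|\le C\big(\sqrt{L\,\mathbb EF}+L\big)$$
throughout $U\le3$. Since $L=O(\log V)$, we have $G/(\sqrt{kL}+L)\to\infty$. By (6.1), a clique gives $Q^*\le1-t-2n^{-2}$, while its absence gives $Q^*>1-t+2n^{-2}$. An approximation of $Q^*$ within $n^{-2}$ distinguishes the two.

The reduction can generate the digits of the noise as they are requested. The supposed algorithm would therefore detect $m$-cliques in time $O(V^{10/\chi+c_*m/2})$, up to logarithmic factors. For large $m$ this is $O(V^{c_*m})$, a contradiction. ∎

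## 7. Concluding remarks

For white uniform noise and added outliers, the quantity that governs the exact optimization is $kq^2/n^2$. In particular, $\sqrt n$ added outliers leave the problem nearly linear for every admissible budget $k$. Colouring the noise removes the dependence on the added outliers altogether, provided that they are chosen without seeing the noise. The second case of Theorem 6.1 shows that this proviso cannot be dropped.

The results have several limits. The algorithm does not certify its answer: it is exact with high probability over the noise. The upper and lower bounds agree only up to a constant factor in the exponent, and for $k$ overwriting outliers the bound of [1] has the better exponent. The lower bounds use periodic regressors designed for the reduction. We have not treated white noise with a nonuniform density, or budgets as large as $n/2$. Finding the exact exponent above the threshold remains open.
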